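# A DIRECT PROOF OF DAVIS'S ERROR BOUND FOR THE FOURIER INTEGRAL ESTIMATE

Claude

*Autonomous unpublished manuscript*

Davis (1977) showed that, for a square integrable density whose characteristic function has monotone modulus, the optimally scaled Fourier integral estimate has at most twice the least mean integrated square error of any kernel estimate. This is proved here from the parallelogram law, without finding the best kernel or its error, and the factor two is shown to be sharp. Her theorem on exponentially decreasing characteristic functions is also proved directly. Its sufficiency half requires an added condition on the scaling parameter and is false without one.

*Key words and phrases.* Density estimation, sinc kernel, mean integrated square error, oracle inequality.

**1. Introduction.** Let $X_1,\dots,X_n$ be independent observations from a density $f\in L^2$. A real kernel $K\in L^2$ gives an estimate and a mean integrated square error (M.I.S.E.),

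$$f_K(x)=\frac1n\sum_{j=1}^nK(x-X_j),\qquad J_n(K)=E\int(f_K-f)^2\,dx .$$

Put $J_n^*=\inf_K J_n(K)$ and $K_\lambda(x)=\lambda K(\lambda x)$. Write $\Phi_K(t)=\int e^{itx}K(x)\,dx$ for the Fourier transform, in the $L^2$ sense when necessary. The Fourier integral estimate (F.I.E.) has kernel $S_\lambda$, where $S(x)=(\pi x)^{-1}\sin x$. The transform of $S_\lambda$ is the indicator of $[-\lambda,\lambda]$.

Watson and Leadbetter (1963) found the best kernel and an integral formula for $J_n^*$. Davis (1977, Theorem 2.1) obtained her general comparison of the F.I.E. with $J_n^*$ by placing their integrand between two piecewise linear functions of $|\Phi_f|^2$. The shortest earlier form of this argument known to me is the comparison of ideal shrinkage with ideal projection in sequence models; I recall it from Candès (2006) and Mallat (2009). For a coefficient with squared modulus $b$ and noise variance $v$, one finds the best multiplier $b/(b+v)$, evaluates its risk $bv/(b+v)$, and bounds that risk below by $\frac12\min(v,b)$.

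In Section 2 these three steps are replaced by the inequality $|z|^2+|1-z|^2\ge\frac12$, which involves neither $f$ nor $n$. The only analytic tools are the theorems of Plancherel and Tonelli. The ingredients are classical. In particular, the bias–variance formula (2.1), derived below for completeness, goes back to Watson and Leadbetter. The simplification is that their optimization problem never has to be solved.

Sections 3 and 4 treat asymptotic optimality, meaning that the ratio of $J_n^*$ to the M.I.S.E. tends to 1, again without the best kernel. For later work on the F.I.E. and related kernels, see Glad, Hjort and Ushakov (2007) and Chacón, Montanero and Nogales (2007).

**2. Order of consistency.** Davis states the following bounds for the lower and upper limits as $n\to\infty$. As in her proof, they are obtained for each $n$.

THEOREM 2.1. *Let $f\in L^2$ be a density with $|\Phi_f(t)|$ nonincreasing in $|t|$. If $n\ge1$ and $\lambda>0$ satisfy $|\Phi_f(\lambda)|^2=(n+1)^{-1}$, then*

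$$\tfrac12\le J_n^*/J_n(S_\lambda)\le1 .$$

PROOF. Put $b=|\Phi_f|^2$ and $v=(1-b)/n$. The average $Z(t)=n^{-1}\sum_je^{itX_j}$ has mean $\Phi_f(t)$ and variance $v(t)$, and $f_K$ has transform $\Phi_KZ$. By Plancherel and Tonelli,

$$2\pi J_n(K)=\int E|\Phi_KZ-\Phi_f|^2\,dt=\int\bigl(v|\Phi_K|^2+b|1-\Phi_K|^2\bigr)\,dt. \tag{2.1}$$

For every $K$ the last integrand is at least $\frac12\min(v,b)$, because $|z|^2+|1-z|^2=\frac12+2|z-\frac12|^2$.

For $K=S_\lambda$ it is $v$ on $|t|\le\lambda$ and $b$ elsewhere. This is exactly $\min(v,b)$, because $n(b-v)=(n+1)b-1$ is nonnegative on $|t|\le\lambda$ and nonpositive elsewhere.

Hence $J_n(K)\ge\frac12J_n(S_\lambda)>0$ for every $K$. Since $S_\lambda$ is itself a kernel, both bounds follow. ∎

Monotonicity served only to make the retained frequencies an interval. For an arbitrary density $f\in L^2$, the same proof applies to the kernel whose transform is the indicator of $\{b\ge(n+1)^{-1}\}$.

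The next result is not needed elsewhere. It shows that the constant cannot be improved, even in the limiting form of the theorem.

THEOREM 2.2. *There is a density satisfying the hypotheses of Theorem 2.1 for which, with $\lambda=\lambda(n)$ chosen as there, $\liminf_{n\to\infty}J_n^*/J_n(S_\lambda)=\frac12$.*

PROOF. Let $c(x)=\{\pi(1+x^2)\}^{-1}$, and let

$$g_T(x)=\frac{\cos Tx-\cos(T+1)x}{\pi x^2}$$

be the de la Vallée Poussin kernel. Its transform is 1 on $|t|\le T$, falls linearly to 0 at $|t|=T+1$, and vanishes beyond. The numerator has modulus at most $\min\{2,(T+\frac12)x^2\}$, so $|g_T|\le(T+\frac52)c\le2Tc$ for $T\ge6$.

For $k\ge3$ put $T_k=k!$ and $a_k=T_k^{-2}-T_{k+1}^{-2}$, and define

$$f=\tfrac{35}{36}\,c+\sum_{k\ge3}a_kg_{T_k}.$$

Since $\sum2a_kT_k<\frac12$ and $\sum a_k=\frac1{36}$, this is a density with $0<f<2c$. Its transform is positive and decreasing in $|t|$.

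Take $T=T_k$, $U=T_{k-1}+1$ and $n=T^4$, and let $k\to\infty$, so that $U=o(T)$. On $U\le|t|\le T$,

$$\Phi_f(t)=T^{-2}+\tfrac{35}{36}e^{-|t|},$$

so $nb$ and $nv$ both tend uniformly to 1 there. Consequently

$$2\pi nJ_n(S_\lambda)=\int n\min(v,b)\,dt\ge(2+o(1))T .$$

Let $\Phi_K$ be 1 on $|t|<U$, $\frac12$ on $U\le|t|\le T$, and 0 beyond. Minkowski's inequality gives

$$\Bigl(\int_{|t|>T}b\,dt\Bigr)^{1/2}\le e^{-T}+\sqrt2\,T^{-2}+\sum_{j>k}T_j^{-2}(2T_j+2)^{1/2}=o(T^{-3/2}).$$

By (2.1), the three regions contribute $o(T)$, $(1+o(1))T$ and $o(T)$ to $2\pi nJ_n(K)$. The lower limit is therefore at most $\frac12$, and Theorem 2.1 gives equality. ∎

**3. Exponentially decreasing characteristic functions.** Assume, with Davis, that for some $A>0$, $\rho>0$ and $0<r\le2$,

$$|\Phi_f(t)|\le Ae^{-\rho|t|^r},\qquad \lim_{t\to\infty}\int_0^1\frac{dx}{1+e^{2\rho t^r}|\Phi_f(tx)|^2}=0. \tag{3.1}$$

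Monotonicity is no longer assumed. Put $L=\{(\log n)/(2\rho)\}^{1/r}$, and let $\lambda=\lambda(n)$ satisfy $\lambda/L\to1$. Her Theorem 4.1 asserts that $nJ_n(K_\lambda)/L$ remains bounded exactly when $\Phi_K=1$ a.e. on $(0,1)$.

The sufficiency half is false as printed. For the Cauchy density $\rho=r=1$, and one may take $\lambda=L-\sqrt L$ for large $n$. The bias term of (2.1) then gives

$$2\pi nJ_n(S_\lambda)/L\ge ne^{-2\lambda}/L=e^{2\sqrt L}/L\to\infty .$$

The condition needed is

$$\sup_n\,ne^{-2\rho\lambda(n)^r}<\infty, \tag{3.2}$$

which holds, for example, if $\lambda\ge L$. In the theorem below, (a) contains Davis's necessity assertion, (b) is the corrected sufficiency assertion, and (c) is the limit that she quotes from Watson and Leadbetter.

THEOREM 3.1. *Suppose (3.1) holds, $K\in L^2$ is a fixed real kernel, and $\lambda/L\to1$.*

(a) *Unless $\Phi_K=1$ a.e. on $(0,1)$, $nJ_n(K_\lambda)/L\to\infty$.*

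(b) *If $\Phi_K=1$ a.e. on $(0,1)$ and (3.2) holds, then $nJ_n(K_\lambda)/L\to\int K^2\,dx$.*

(c) *$nJ_n^*/L\to1/\pi$.*

*Thus, under (3.2), $J_n^*/J_n(K_\lambda)\to1$ if and only if $K=S$ a.e.*

PROOF. With $V_n(u)=1-b(\lambda u)$ and $W_n(u)=nb(\lambda u)$, formula (2.1) becomes

$$2\pi nJ_n(K_\lambda)/\lambda=\int\bigl(V_n|\Phi_K|^2+W_n|1-\Phi_K|^2\bigr)\,du. \tag{3.3}$$

Here $0\le V_n\le1$, and $V_n(u)\to1$ for $u\ne0$. The limit in (3.1), taken along $t=L$, says that $\int_0^L(1+nb)^{-1}dt=o(L)$. The integrand is at most 1 and $\lambda-L=o(L)$, so $L$ may be replaced by $\lambda$. Since $b$ is even, it follows that $W_n\to\infty$ in measure on $(-1,1)$. Fatou's lemma, for convergence in measure, gives (a).

In (b), $\Phi_K=1$ a.e. on $(-1,1)$ because $K$ is real. For $|u|>1$, (3.1) and (3.2) give a constant $C$ such that

$$W_n(u)\le C\exp\{-2\rho\lambda^r(|u|^r-1)\}\to0 .$$

For large $n$ this is at most $C\exp(1-|u|^r)$, which is bounded and integrable. Since $|1-\Phi_K|^2\le2+2|\Phi_K|^2$, dominated convergence shows that (3.3) tends to $\int|\Phi_K|^2du=2\pi\int K^2dx$.

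For (c), take $\lambda=L$. Part (b) with $K=S$ gives $\limsup nJ_n^*/L\le1/\pi$. If $0<\varepsilon<1$, every complex $z$ satisfies $|z|\ge1-\varepsilon$ or $|1-z|\ge\varepsilon$. Whatever the kernel, the integrand in (3.3) is therefore at least

$$\min\{(1-\varepsilon)^2V_n,\ \varepsilon^2W_n\}. \tag{3.4}$$

On $(-1,1)$ this tends boundedly in measure to $(1-\varepsilon)^2$. Every kernel has the form $K_\lambda$ for some $K$, so $\liminf nJ_n^*/L\ge(1-\varepsilon)^2/\pi$. Letting $\varepsilon\to0$ proves (c).

Finally, the limit in (b) equals $\pi^{-1}+(2\pi)^{-1}\int_{|u|>1}|\Phi_K|^2du$, which is $1/\pi$ exactly when $K=S$ a.e. ∎

No weaker condition than (3.2) serves for all the densities and kernels in (b). Take $\Phi_f(t)=e^{-\rho|t|^r}$, which satisfies (3.1). The norm of $W_n$ in $L^\infty(1,\infty)$ is then $ne^{-2\rho\lambda^r}$. If (3.2) fails, the uniform boundedness principle supplies a nonnegative $g\in L^1(1,\infty)$ with $\int_1^\infty W_ng\,du$ unbounded. Thus (3.3) is unbounded when $\Phi_K(u)$ is 1 for $|u|\le1$ and $-g(|u|)^{1/2}$ elsewhere.

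If $|\Phi_f|$ is monotone and (3.1) holds, the scaling parameter of Theorem 2.1 also gives asymptotic optimality. Its integrand in (2.1) is $\min(v,b)$, so its M.I.S.E. is at most $J_n(S_L)$.

**4. Compactly supported characteristic functions.** Suppose $\Phi_f$ vanishes outside $(-R,R)$ and is nonzero a.e. inside. By (2.1),

$$2\pi nJ_n(S_R)=\int_{-R}^R(1-b)\,dt .$$

The argument for (3.4), followed by monotone convergence, gives

$$2\pi nJ_n^*\ge\int_{-R}^R\min\{(1-\varepsilon)^2(1-b),\ \varepsilon^2nb\}\,dt\ \longrightarrow\ (1-\varepsilon)^2\int_{-R}^R(1-b)\,dt .$$

Letting $\varepsilon\to0$ recovers, for these densities, Davis's conclusion that $J_n^*/J_n(S_R)\to1$.

**5. Summary.** At each frequency, every kernel incurs at least half the smaller of the variance $v$ and the squared modulus $b$. When $|\Phi_f|$ is monotone, the optimally scaled F.I.E. incurs exactly the smaller. Integration gives Davis's factor of two, which is best possible. In the exponential case with $\lambda/L\to1$ and (3.2), and in the case of Section 4, the triangle inequality supplies the lower bound needed for asymptotic optimality. None of these arguments uses the best kernel or the formula for its error.
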